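# A Short Proof of Åström's Theorem on Finite-Horizon Control of Markov Chains with Incomplete State Information

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

A controller that sees a Markov chain only through noisy measurements may base each decision on the whole record of past outputs. Åström [1] showed that the conditional distribution of the present state is enough. His setting has finitely many states, outputs and time steps, a compact control set, and data continuous in the control. In that setting the optimal controls are characterized by a functional equation on the set of distributions, and the problem is equivalent to one with complete state information. This result, Theorems 1–3 of [1], is proved here under the same assumptions.

The customary proof begins with Bayes' formula and then studies a controlled process on a continuum of distributions. We avoid both steps. A control law is a finite list of controls, one for each output record. Its expected cost is a finite sum, which is linear in the initial distribution. Once the first control is fixed, the sum splits into parts with no variables in common. Minimizing these parts separately gives the functional equation together with the necessary and the sufficient condition. The completely observed problem needs no separate solution, because its cost is the same sum.

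The only theorem used is that a continuous function on a compact set has a minimum. In particular, we never need to prove that the minimal cost is continuous.

Section II states the problem. Sections III and IV contain the whole proof. Section V recovers the bounds of [1], and Section VI gives an example. Section VII credits the ingredients, which are known, and compares the argument with earlier proofs.

## II. STATEMENT OF THE PROBLEM

The state $x_t$, $t=0,\dots,N$, takes values in $\{1,\dots,n\}$, and the output $y_t$, $t=1,\dots,N$, in $\{1,\dots,m\}$. The distribution of $x_0$ is the row vector $p^0$. The control $u(t)$ lies in a nonempty compact set $U\subset\mathbb R^k$. Given the entire past up to time $t$, with $x_t=s$ and $u(t)=u$, the probability that $x_{t+1}=i$ and $y_{t+1}=j$ is

$$
[A_j(u,t)]_{si}=p_{si}(u,t)\,q_{ij}. \tag{2.1}
$$

Here $P(u,t)=(p_{si}(u,t))$ and $Q=(q_{ij})$ are stochastic matrices, so that $\sum_jA_j=P$. The cost from time $t$ onward is

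$$
L_t=\sum_{r=t}^N g(u(r),x_r,r).
$$

We write $g(u,t)$ for the column vector with components $g(u,i,t)$. Both $P$ and $g$ are assumed continuous in $u$.

The output record $\eta(t)=y_1\cdots y_t$ is a word in the letters $1,\dots,m$, and $\eta(0)$ is the empty word $\emptyset$. A *control law* $c$ assigns a control $c_h\in U$ to each word $h$ of length $|h|\le N$, and prescribes $u(t)=c_{\eta(t)}$.

**P.1.** Minimize $EL_0$ over all control laws.

In [1] decisions and costs begin at $t=1$. That is the special case in which $g(u,0)=0$ and $P(u,0)$ does not depend on $u$.

The conditional distribution of $x_t$ given $\eta(t)$ is the row vector $w(t)$. For a row vector $z\ge0$, the sum of the components is denoted by $\|z\|$.

## III. SOLUTION OF THE PROBLEM

### A. The Cost as a Finite Sum

Fix a control law $c$. For a word $h$ of length $t$, let $z_h$ be the row vector with components $\Pr\{\eta(t)=h,\ x_t=i\}$. On the event $\eta(t)=h$ the control is the constant $c_h$, so (2.1) gives

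$$
z_\emptyset=p^0,\qquad z_{hj}=z_hA_j(c_h,t). \tag{3.1}
$$

By the definition of $z_h$,

$$
\Pr\{\eta(t)=h\}=\|z_h\|,\qquad w(t)=z_h/\|z_h\|\ \text{ on this event, if } z_h\neq0. \tag{3.2}
$$

Let $\mathcal C_t$ be the set of all assignments of controls to the words of length at most $N-t$. It is a finite power of $U$, and hence compact. The control laws form $\mathcal C_0$. The *branch* of an assignment $c$ at $h$ is the assignment $c^h:h'\mapsto c_{hh'}$. For $z\ge0$ and $c\in\mathcal C_t$ define

$$
J_t(z,c)=z\,g(c_\emptyset,t)+\sum_{j=1}^m J_{t+1}\big(zA_j(c_\emptyset,t),\,c^j\big). \tag{3.3}
$$

Here and below, terms with index $N+1$ are omitted. When written out, $J_t$ is a finite sum of matrix products. It is linear in $z$ and continuous in $c$.

For a control law $c$ and $|h|=t$, expanding (3.3) with the help of (3.1) gives

$$
J_t(z_h,c^h)=\sum_{h'} z_{h'}\,g(c_{h'},|h'|)=E\big[L_t\,\mathbf 1\{\eta(t)=h\}\big], \tag{3.4}
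$$

where $h'$ runs over the words of length at most $N$ that begin with $h$. In particular, $EL_0=J_0(p^0,c)$.

### B. Minimization of the Sum

By compactness we may define

$$
V_t(z)=\min_{c\in\mathcal C_t}J_t(z,c).
$$

In (3.3) the variables $c_\emptyset\in U$ and $c^1,\dots,c^m\in\mathcal C_{t+1}$ can be chosen independently, and each $c^j$ occurs in only one term. With $c_\emptyset=u$ fixed, the minimum of (3.3) is therefore

$$
H_t(z,u)=z\,g(u,t)+\sum_jV_{t+1}\big(zA_j(u,t)\big).
$$

It follows that

$$
V_t(z)=\min_{u\in U}H_t(z,u), \tag{3.5}
$$

with the minimum attained. It also follows that $c$ minimizes $J_t(z,\cdot)$ if and only if $c_\emptyset$ minimizes $H_t(z,\cdot)$ and each $c^j$ minimizes its own term in (3.3). Apply this equivalence to the branches, then to their branches, and so on down to the words of length $N$. For a control law the outcome is

$$
c\text{ is optimal}\iff c_h\text{ minimizes }H_{|h|}(z_h,\cdot)\text{ for every }h, \tag{3.6}
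$$

and in that case every branch $c^h$ minimizes $J_{|h|}(z_h,\cdot)$.

### C. Results

It remains to normalize. Since $J_t$ is linear in $z$,

$$
V_t(\lambda z)=\lambda V_t(z),\qquad H_t(\lambda z,u)=\lambda H_t(z,u)\qquad(\lambda\ge0). \tag{3.7}
$$

For a probability vector $w$, Eq. (3.5) thus reads

$$
V_t(w)=\min_{u\in U}\left\{w\,g(u,t)+\sum_j\|wA_j(u,t)\|\;V_{t+1}\!\left(\frac{wA_j(u,t)}{\|wA_j(u,t)\|}\right)\right\}, \tag{3.8}
$$

where terms with $wA_j(u,t)=0$ are zero. This is the functional equation (3.28) of [1].

By (3.7), the condition in (3.6) is void when $z_h=0$, and otherwise it is unchanged when $z_h$ is divided by $\|z_h\|$. In view of (3.2), a control law is therefore optimal exactly when

$$
\text{with probability one, for every } t,\ u(t)\text{ attains the minimum in (3.8) at }w=w(t). \tag{3.9}
$$

We state the conclusions with the numbering of [1].

**THEOREM 1.** *Under the assumptions of Section II, Eq. (3.8) has exactly one solution, and all its minima are attained. Whatever law is used before time $t$, the least possible value of $E[L_t\mid\eta(t)]$ is $V_t(w(t))$ on every record of positive probability. Every optimal law achieves these values and satisfies (3.9).*

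PROOF: A solution was constructed above. It is unique because (3.8) determines $V_N,\dots,V_0$ in turn. If $z_h\ne0$, dividing (3.4) by $\|z_h\|$ gives

$$
E[L_t\mid\eta(t)=h]=J_t\big(z_h/\|z_h\|,\,c^h\big).
$$

The branch $c^h$ ranges over $\mathcal C_t$ and does not affect $z_h$, so the least value is $V_t(z_h/\|z_h\|)$. We have already shown that an optimal law has minimizing branches and satisfies (3.9). Q.E.D.

Let $\varphi(w,t)$ be any function with values in $U$. The *feedback* $u(t)=\varphi(w(t),t)$ defines a control law. Indeed, proceeding by increasing length of $h$, compute $z_h$ from (3.1) and put

$$
c_h=\varphi\big(z_h/\|z_h\|,\,|h|\big)\qquad\text{if }z_h\ne0. \tag{3.10}
$$

The controls at the remaining words may be chosen arbitrarily and have no effect. Only finitely many values of $\varphi$ are used, so no measurability assumption is needed.

**THEOREM 2.** *Under the assumptions of Section II, every control law satisfying (3.9) solves P.1. In particular, if $c^0(w,t)$ is any choice of minimizer in (3.8), the feedback $u(t)=c^0(w(t),t)$ solves P.1. The minimal cost is $V_0(p^0)$.*

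PROOF: Condition (3.9) is equivalent to optimality, and the feedback $c^0$ satisfies it. The minimal cost is $\min_cJ_0(p^0,c)=V_0(p^0)$. Q.E.D.

When decisions and costs begin at $t=1$, Eq. (3.8) gives $V_0(p^0)=EV_1(w(1))$, which is the expression in [1].

## IV. DISCUSSION OF THE RESULTS

Consider now a completely observed process $\tilde w(t)$ of probability vectors, with $\tilde w(0)=p^0$. Given the past, with $\tilde w(t)=w$ and $u(t)=u$, a letter $j$ is drawn with probability $\|wA_j(u,t)\|$, and

$$
\tilde w(t+1)=\frac{wA_j(u,t)}{\|wA_j(u,t)\|}. \tag{4.1}
$$

These probabilities add up to $\|wP(u,t)\|=1$.

**P.2.** Minimize $E\sum_{t=0}^N\tilde w(t)\,g(u(t),t)$ over all strategies in which $u(t)\in U$ is a function of $\tilde w(0),\dots,\tilde w(t)$.

**THEOREM 3.** *Under the assumptions of Section II, P.1 and P.2 have the same minimal cost, and the feedback $c^0$ solves both. Every feedback $\varphi$ has the same cost in the two problems, so it solves one if and only if it solves the other. Under any feedback, the conditional distributions $w(t)$ form a Markov process with the transitions (4.1).*

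PROOF: Fix a strategy for P.2. The word $h$ of letters drawn up to time $t$ determines $\tilde w(0),u(0),\dots,\tilde w(t),u(t)$ in turn. Call the last two $w_h$ and $c_h$, and let $\pi_h$ be the probability of $h$. If $\pi_h=0$, choose the probability vector $w_h$ and the control $c_h$ arbitrarily. Then $c$ is a control law.

The probability of each letter cancels the denominator in (4.1), so

$$
\pi_{hj}\,w_{hj}=\pi_h\,w_h\,A_j(c_h,t), \tag{4.2}
$$

both sides being zero if $\pi_{hj}=0$. This is the recursion (3.1), with the same initial value. Hence $\pi_hw_h=z_h$, and the cost of the strategy is

$$
\sum_h\pi_hw_h\,g(c_h,|h|)=J_0(p^0,c)\ \ge\ V_0(p^0). \tag{4.3}
$$

Moreover $\pi_h=\|z_h\|$, and $w_h=z_h/\|z_h\|$ when $z_h\neq0$. If the strategy is a feedback $\varphi$, then $c$ therefore satisfies (3.10), and $J_0(p^0,c)$ is also the cost of $\varphi$ in P.1. For $\varphi=c^0$, Theorem 2 gives equality in (4.3).

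Finally, by (3.2), each word has the same probability in the two problems, and a word of positive probability produces the same path of distributions in both. Thus the processes $w$ and $\tilde w$ have the same distribution. Under a feedback, $\tilde w$ is Markov by construction. Q.E.D.

This completes the proof of the main result of [1].

## V. BOUNDS FOR THE MINIMAL COST

The two bounds of [1] also follow quickly. Let $v_t(i)$ be the minimal cost from state $i$ when the state is measured exactly. It is given by

$$
v_t(i)=\min_{u\in U}\big[g(u,t)+P(u,t)v_{t+1}\big]_i ,
$$

where $v_t$ is regarded as a column vector. Let $V_t''(w)$ be the minimal cost from the distribution $w$ when $u(t),\dots,u(N)$ must be fixed in advance.

**THEOREM 4.** *Under the assumptions of Section II, $wv_t\le V_t(w)\le V''_t(w)$ for every probability vector $w$.*

PROOF: The upper bound is the minimum of $J_t(w,c)$ over the smaller set of those $c$ for which $c_h$ depends only on $|h|$. The inequality $V_N(z)\ge zv_N$ is immediate. If $V_{t+1}(z)\ge zv_{t+1}$ for all $z\ge0$, then $\sum_jA_j=P$ gives

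$$
H_t(z,u)\ge z\big[g(u,t)+P(u,t)v_{t+1}\big]\ge zv_t .
$$

The lower bound follows from (3.5) by induction. Q.E.D.

## VI. AN EXAMPLE

A constant state in $\{1,2\}$ is measured once, correctly with probability $q$, and must then be guessed. A wrong guess costs one. Thus $N=1$, $U=\{1,2\}$, $g(u,0)=0$, $A_1=\operatorname{diag}(q,1-q)$ and $A_2=\operatorname{diag}(1-q,q)$. For $z=(a,b)$, Eq. (3.5) gives

$$
V_1(z)=\min(a,b),\qquad V_0(z)=\min\big(qa,(1-q)b\big)+\min\big((1-q)a,qb\big).
$$

Two special cases explain details of the proof. If $q=1$ and $p^0=(1,0)$, the output 2 never occurs, and an optimal law may respond to it in any way. This is why (3.9) ignores records of probability zero. If $q=\tfrac12$, both outputs lead to $w(1)=p^0$, so the control law $u(1)=y_1$ is not a strategy for P.2. This is why the proof of Theorem 3 converts all strategies into laws, but uses only feedbacks in the other direction.

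## VII. NOTES

The theorems are due to Åström [1], and the splitting in Section III, B is Bellman's principle of optimality [2].

The closest earlier argument is the description of the minimal cost as an envelope of linear functions, due to Smallwood and Sondik [3]. Kaelbling, Littman and Cassandra [4] express it through policy trees, and (3.3) is their recursion for the value of a tree. In those works the control set is finite, and the envelope serves to compute the solution after the reduction to conditional distributions has been made.

Equation (3.1) is the standard unnormalized filter; see [5]. The idea of recasting stochastic control as a deterministic problem that is linear in a distribution appears in Witsenhausen [6]. The homogeneous equation (3.5) is given by Krishnamurthy [7, Section IV] and by Avrachenkov, Gamertsfelder and Mourrain [8, Section 2.2], who also write the cost as a sum over output words. Both papers start from the normalized, completely observed model. Comparing the two problems policy by policy is also a known method; Kori and Watanabe [9] give a general categorical form of it. The concavity of $V_t$, visible here from its definition, is due to Åström [10].

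The contribution of this paper is to use the trees and the linear recursion to prove the reduction itself. The shortest earlier route known to us is the information-state argument; see Kumar and Varaiya [11, Chapter 6] and, for finite control sets, Subramanian, Sinha, Seraj and Mahajan [12, Section 2]. To yield all of Theorems 1–3, that route takes four steps.

1. It derives the Bayes recursion and checks that $w(t)$ and $u(t)$ determine the conditional distribution of $w(t+1)$ under every law. Here only the linear identity (3.1) is needed, and the Markov property comes out as a consequence.
2. It compares the conditional cost of an arbitrary law with the solution of (3.8), either directly or through a second dynamic program on output records. Here $V_t$ is the minimal cost by definition, and one splitting gives the equation, necessity and sufficiency.
3. For infinite $U$, it shows that the minima are attained by proving each $V_t$ continuous, with attention to the points where a Bayes denominator vanishes (compare [8, Section 2.1] for the discounted case). Here this step is absent, since the minimum is taken over $\mathcal C_t$ at once.
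4. It solves P.2 by the dynamic programming theory of completely observed processes. Here that theory is replaced by the cancellation (4.2).

The argument relies on there being finitely many output words, as in [1]. We make no claim about general observation spaces or an infinite horizon.
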